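# On Reaching Sherali–Adams with Weighted Dual-Rail MaxSAT Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual-rail encoding turns a CNF formula into a Horn MaxSAT instance. On this encoding, MaxSAT resolution is known to refute pigeonhole formulas in polynomial size and, with weighted soft clauses, to simulate resolution. This paper proves that weighted dual-rail MaxSAT resolution is polynomially equivalent to Sherali–Adams with twin variables. Neither a split rule nor negative weights are needed. For connected formulas, the equivalence also holds when the numbers in both systems are written in unary. The paper then shows that the original system, with all weights equal to 1, has polynomial refutations of formulas that are exponentially hard for cutting planes. Finally, the weights form a strict hierarchy: for every fixed $q\ge2$, there are formulas with polynomial refutations using weights at most $q$ that require exponentially many steps using weights at most $q-1$.

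## 1 Introduction

Clause-learning SAT solvers inherit the lower bounds of resolution, including those for the pigeonhole principle (PHP). Ignatiev, Morgado and Marques-Silva [1] found a way around this example. They represent each variable by two *rails*, ask for as many true rails as possible, and prove that MaxSAT resolution then refutes PHP in polynomially many steps. Later work obtained short proofs of related principles, and a simulation of resolution when the soft clauses are weighted [2,3]. It is also known that Sherali–Adams (SA) simulates the weighted system [5–8]. These results place the weighted system somewhere between resolution and SA.

This paper extends the polynomial bound of [1] from PHP to every formula with a short SA refutation, provided that weights are allowed. Hence the weighted system is polynomially equivalent to SA. On connected formulas, which include all minimally unsatisfiable ones, unary weights correspond to unary SA in the same way. The main obstacle is that MaxSAT resolution has no rule for splitting a clause $C$ into $C\lor z$ and $C\lor\neg z$. The paper shows that, on the encoding of a connected formula, four pairs of complementary unit clauses can carry out any split and be recovered afterwards.

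The construction also applies with unit weights. There it gives polynomial refutations of formulas that require exponential length in cutting planes, so the system of [1] can be exponentially stronger than cutting planes as well as resolution. Unit weights do not suffice for all of unary SA, however. The paper proves that lowering the largest permitted weight by one can increase the number of steps exponentially. Throughout, *exponential* means $2^{S^{\Omega(1)}}$ for formulas of size $S$.

Section 2 fixes notation and reviews earlier work. Section 3 shows how to carry out splits, and derives a general criterion for short refutations (Theorem 1). Section 4 applies it to SA (Theorem 2) and to cutting planes (Theorem 3). Section 5 proves the weight hierarchy (Theorem 4), and Section 6 concludes.

## 2 Preliminaries

Let $\mathcal F$ be a CNF formula on variables $x_1,\dots,x_N$, without empty or tautological clauses. Two variables are *adjacent* if they occur in a common clause, and $\mathcal F$ is *connected* if the resulting graph is.

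A *cube* is a consistent set of literals, written as a product. **Each clause is represented by the cube that falsifies it.** Thus $x\lor\neg y$ is written $\bar xy$, and the empty clause is the empty cube $\mathbf 1$. Multisets of cubes are written as formal sums, so $x+\bar x$ and $\mathbf 1$ are different multisets. For a cube $A=a_1\cdots a_k$, with its literals in any chosen order, put
$$A^c=\bar a_1+a_1\bar a_2+\dots+a_1\cdots a_{k-1}\bar a_k,\qquad \mathbf 1^c=0 .$$

### 2.1 MaxSAT Resolution & the Dual-Rail Encoding

For a literal $x$ and cubes $A,B$ with $AB$ consistent, the clausal MaxSAT resolution rule [4] is the replacement
$$xA+\bar xB\ \to\ AB+xA\,(B\setminus A)^c+\bar xB\,(A\setminus B)^c .$$
The premises are consumed, and the value of the sum at every assignment is preserved. A step of *multiplicity* $c$ makes the same replacement $c$ times. The symbol $\Rightarrow$ denotes a sequence of steps.

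A *merge* $Tz+T\bar z\to T$ is a special case of the rule. Its inverse, a *split*, is not. We write $\Gamma\vdash\Delta$ if splits and merges turn $\Gamma$ into a multiset containing $\Delta$.

The dual-rail encoding [1] has variables $p_i,n_i$ for each $x_i$. Its *hard cubes* are the cubes $p_in_i$ and, for each clause $C$ of $\mathcal F$, the cube $\prod_{x_i\in C}n_i\prod_{\neg x_i\in C}p_i$. Copies of hard cubes are available without limit. Given positive integer weights $w=(w_1,\dots,w_N)$ with sum $W$, the soft clauses form the multiset $\sum_iw_i(\bar p_i+\bar n_i)$.

**Definition 1** ([1,2,3]). A *$w$-refutation* of $\mathcal F$ is a sequence of MaxSAT resolution steps that derives $W+1$ copies of $\mathbf 1$ from this encoding. In the *weighted* system, weights and multiplicities are written in binary. In the *multiple* system they are written in unary. In the *unit-weight* system, which is that of [1], they all equal 1.

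Put $\sigma_i=\bar p_i\bar n_i$. Resolving $\bar n_i$ with $p_in_i$ gives
$$\bar p_i+\bar n_i\ \Rightarrow\ p_i+\bar p_i+\sigma_i. \tag{1}$$
One further merge produces $\mathbf 1$. Hence a refutation of one connected component extends to all of $\mathcal F$, using weight 1 and two steps for each remaining variable.

### 2.2 Sherali–Adams

We use SA with twin variables $x_i,\bar x_i$, as in [7,8]. Let $T_C$ be the cube of clause $C$, read as a monomial. A refutation is a polynomial identity
$$\sum_{C\in\mathcal F}P_CT_C=1+P_0+\sum_iQ_i(1-x_i-\bar x_i)+\sum_iQ_i'(x_i^2-x_i)$$
with integer coefficients, those of $P_0$ and the $P_C$ being nonnegative. Its size is its length when all these polynomials are listed monomial by monomial. Coefficients are written in binary, or in unary for *unary SA*. In the binary case, allowing rational coefficients changes the size only polynomially.

An *axiom cube* is a cube that contains some $T_C$. One such $T_C$ is chosen as its *label*. Map each monomial to its set of literals, or to $0$ if that set is inconsistent. Multiples of $x_i^2-x_i$ vanish, and a monomial times $1-x_i-\bar x_i$ becomes either $0$ or $T-Tx_i-T\bar x_i$. So a refutation yields an equality of formal sums
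$$H+\sum_j\lambda_j(\Delta_j-\Gamma_j)=\mathbf 1+J. \tag{2}$$
Here $H$ is a multiset of axiom cubes, $J$ is a multiset of cubes, each $\Gamma_j\to\Delta_j$ is a split or a merge, and the $\lambda_j$ are positive integers. Conversely, (2) is itself an SA refutation.

### 2.3 Related Work

Bonet, Buss, Ignatiev, Marques-Silva and Morgado [2,3] introduced the multiple and weighted systems, and showed that the weighted one simulates resolution. They gave short dual-rail proofs of the doubled pigeonhole and mutilated chessboard principles. They also showed that the unit-weight system does not simulate cutting planes. Theorem 3 rules out the opposite simulation.

Larrosa and Rollon [5] and Bonet and Levy [6] extended MaxSAT resolution with splits and negative weights, and simulated dual-rail proofs in the extended calculi. These calculi are equivalent to circular resolution and to SA [6,7,8], and (2) is essentially their notion of proof. Thus one direction of Theorem 2 is known, and the contribution here is the other. Filmus, Mahajan, Sood and Vinyals [9] asked how dual-rail MaxSAT resolution relates to SubCubeSums, a form of unary SA. Theorem 2 answers this for the multiple system on connected formulas, when uses of the Boolean axioms count towards size.

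## 3 Reducing Splits to MaxSAT Resolution

In this section $\mathcal F$ is connected and $N\ge2$. Call two rail variables adjacent if they share a hard cube. Since $p_i$ is adjacent to $n_i$, this graph on $2N\ge4$ vertices is connected.

The first two lemmas show that a suitable cube with two literals can perform a split without being used up.

**Lemma 1.** *Let the literal $x$ and the cubes $A\ne\mathbf 1$ and $B$ have disjoint variables. Then $AB+\bar xB\,A^c\Rightarrow xAB+\bar xB$ in $|A|$ steps.*

*Proof.* Write $A=A'a$, where $a$ is the last literal. Resolving $aA'B$ with $\bar a\bar xA'B$ gives $\bar xA'B+xAB$. Now merge $\bar xA'B$ with the terms of $\bar xB\,(A')^c$, from last to first. ∎

In particular, for literals $x,y$ on distinct variables,
$$y+\bar x\bar y\ \to\ xy+\bar x. \tag{3}$$
This step is undone by another step of the same form.

**Lemma 2.** *Let $T=xA$ with $A\neq\mathbf 1$, and let $z$ be a literal whose variable is not in $T$. Then $T+\bar xz\Rightarrow Tz+T\bar z+\bar xz$ in $|T|$ steps.*

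*Proof.* Resolving on $x$ gives $Az+T\bar z+\bar xz\,A^c$. Apply Lemma 1 with $B=z$. ∎

The cube $\bar xz$ will be built from the pairs produced by (1). A *token* on a rail variable $u$ is the pair $u+\bar u$. To *borrow* a cube from a token is to derive a multiset that contains the cube and from which the token can be derived again.

**Lemma 3.** *Let $u,v$ be adjacent rail variables. A token on $u$ can be turned into a token on $v$. Also, either of $\bar u\bar v$ and $uv$ can be borrowed from a token on $u$. Each operation takes $O(N)$ steps.*

*Proof.* Let $uvA$ be a hard cube, and put $E=vA+\bar uv\,A^c$. Resolve $\bar u$ with the hard cube, and then apply (3):
$$u+\bar u\ \Rightarrow\ u+\bar u\bar v+E\ \Rightarrow\ uv+\bar v+E .$$
The second step is undone by (3). The first is undone by Lemma 1, because $\bar u\bar v+E=vA+\bar u\,(vA)^c$. So both cubes can be borrowed.

If $A=\mathbf 1$, then $E=v$ and the last multiset contains a token on $v$. Otherwise Lemma 1 with $B=v$ gives $E\Rightarrow uvA+\bar uv$, and merging $\bar uv$ with $uv$ gives $v$. ∎

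By connectivity, a token can be moved to any rail variable in $O(N^2)$ steps. Define $\mathrm{Sq}(u,v)=uv+u\bar v+\bar uv+\bar u\bar v$. Two merges turn it into a token.

**Lemma 4.** *For any distinct rail variables $u,v$, four tokens can be turned into $\mathrm{Sq}(u,v)$ and three tokens in $O(N^3)$ steps.*

*Proof.* For literals $x,y,z$ on distinct variables, consider the steps
$$\begin{aligned}
xy+\bar xz&\to yz+xy\bar z+\bar x\bar yz,\\
xy\bar z+\bar x&\to y\bar z+\bar x\bar y+\bar xyz,\\
\bar xyz+\bar x\bar yz&\to\bar xz,\\
y+\bar x\bar y&\to xy+\bar x .
\end{aligned}$$
Together they replace $y$ by $yz+y\bar z$, using and restoring $xy+\bar xz+\bar x$.

Choose a rail variable $r$ with distinct neighbours $s,t$. Move three tokens to $r$ and one to $s$. Apply the four steps with $(x,y,z)=(r,s,\bar t)$, borrowing $rs$ and $\bar r\bar t$ from two of the tokens on $r$ and taking $\bar r$ from the third. Restore the tokens and repeat with $(x,y,z)=(\bar r,\bar s,t)$. The token on $s$ has become $\mathrm{Sq}(s,t)$.

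Next, suppose we hold $\mathrm{Sq}(a,b)$, and let $e\notin\{a,b\}$ be adjacent to $b$. Move a token to $b$. By Lemma 2, borrowing $\bar b\bar e$ lets us split the two cubes containing $b$ on $e$. Borrowing $be$ does the same for the two cubes containing $\bar b$. We now hold all eight cubes on $a,b,e$, and merging gives either $\mathrm{Sq}(a,e)$ or $\mathrm{Sq}(b,e)$, as we choose. The same applies if $e$ is adjacent to $a$.

For any $e\notin\{a,b\}$, repeating this move along a shortest path from $\{a,b\}$ to $e$ turns $\mathrm{Sq}(a,b)$ into $\mathrm{Sq}(a,e)$. At most two such replacements lead to $\mathrm{Sq}(u,v)$. There are $O(N)$ moves, each of $O(N^2)$ steps. ∎

**Lemma 5.** *Suppose that, with hard cubes freely available,*
$$K\cdot\mathbf 1+\sum_iw_i\sigma_i\ \vdash\ (K+1)\cdot\mathbf 1$$
*in $L$ steps of multiplicity at most $c$, where $K+4c\le W$. Then $\mathcal F$ has a $w$-refutation with $O(N^3L)$ steps of multiplicity at most $\max(c,w_1,\dots,w_N)$.*

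*Proof.* Apply (1) with multiplicity $w_i$ for each $i$, and move all $W$ tokens to $p_1$. We follow the given derivation, representing every copy of $\mathbf 1$ by a token on $p_1$. The other $W-K\ge4c$ tokens are *spare*. A step of multiplicity one is simulated as follows.

- A merge with a nonempty result is a MaxSAT resolution step.
- A merge into $\mathbf 1$, or a split of $\mathbf 1$, amounts to moving a token.
- To split a single literal $y$ on $z$, use spare tokens to build $yz+y\bar z+\bar yz+\bar y\bar z$ by Lemma 4, and merge the last two cubes. The resulting $\bar y$ and the original $y$ form a token, which replaces the one spent.
- To split a longer cube $T$ on $z$, choose $x\in T$ and build the square on the variables of $x$ and $z$. It contains $\bar xz$. Apply Lemma 2, and merge the square back into a token.

All spare tokens are then returned to $p_1$. A step of multiplicity $c'\le c$ is simulated by the same sequence with multiplicity $c'$, using $4c'$ spare tokens. At the end there are at least $(K+1)+(W-K)=W+1$ tokens, and we merge $W+1$ of them into copies of $\mathbf 1$. ∎

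Lemma 5 leads to a criterion stated over the original variables. For a multiset $H$ of labelled axiom cubes, let $H_i$ consist of those whose label contains $\bar x_i$. These are the cubes whose clause contains $x_i$ positively.

**Theorem 1.** *Let $\mathcal F$ be connected, with $N\ge2$. Let $H$ be a sum of at most $L$ labelled axiom cubes, not necessarily distinct, each with a coefficient at most $c$. Suppose that $K+4c\le W$ and that*
$$K\cdot\mathbf 1+H\vdash(K+1)\cdot\mathbf 1,\qquad w_i\,\bar x_i\vdash H_i\quad(1\le i\le N),$$
*using in total at most $L$ steps of multiplicity at most $c$. Then one can construct in polynomial time a $w$-refutation of $\mathcal F$ with $O(N^5L)$ steps of multiplicity at most $\max(c,w_1,\dots,w_N)$.*

*Proof.* Rename each $x_i$ as $p_i$. Multiplying the derivation of $H_i$ by $\bar n_i$ gives $w_i\sigma_i\vdash\bar n_iH_i$.

Consider a cube $T$ of $H$. Let $x_{i_1},\dots,x_{i_k}$ be the positive literals of its clause, and put $B=n_{i_1}\cdots n_{i_k}$. We have obtained $T\bar n_{i_1},\dots,T\bar n_{i_k}$, and splitting these gives the terms of $T\,B^c$. The cube $TB$ contains the hard cube of the clause, so splits produce it too. Merging $TB+T\,B^c$ gives $T$.

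This takes $O(N^2)$ steps per term of $H$. Follow it with $K\cdot\mathbf 1+H\vdash(K+1)\cdot\mathbf 1$, and apply Lemma 5. ∎

Decision trees give a convenient way to check the conditions. Identify each leaf with the cube of answers leading to it. Splits turn $\mathbf 1$ into the sum of all leaves, and merges reverse this. If $H_i$ consists of distinct leaves of one tree, then $\bar x_i\vdash H_i$: split $\bar x_i$ along the tree restricted by $x_i=0$. Similarly, weight $w_i$ suffices if $H_i$ is a sum of $w_i$ such sets.

**Example 1 (Pigeonhole Principle).** Take the pairwise encoding with $m+1$ pigeons and $m\ge2$ holes. For a hole $h$, split $\mathbf 1$ to obtain the cubes $\bar x_{1h}\cdots\bar x_{a-1,h}x_{ah}$. Merge each with the axiom cubes $x_{ah}\,(\bar x_{1h}\cdots\bar x_{a-1,h})^c$ to get $x_{ah}$. For a pigeon $a$, we have $\sum_hx_{ah}+\prod_h\bar x_{ah}\vdash\mathbf 1$. Hence $m\cdot\mathbf 1+H\vdash(m+1)\cdot\mathbf 1$, and each $H_i$ is a single cube. Theorem 1 with $c=1$ and unit weights gives polynomial refutations, as in [1], though with a larger exponent.

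## 4 Short MaxSAT Proofs beyond PHP

### 4.1 A Polynomial Bound from Sherali–Adams Proofs

The steps listed in (2) need not be executable in any order, because their premises may be missing. The calculi of [5,6] handle this with negative weights. Here the premises are obtained from extra copies of $\mathbf 1$, which are restored at the end.

**Lemma 6.** *Let $\mathcal F$ be connected. Given an identity (2) with $\ell$ terms, let $\Lambda$ be the sum of the $\lambda_j$ and the coefficients of $H$. One can construct in polynomial time a dual-rail refutation of $\mathcal F$ with $N^{O(1)}\ell$ steps, whose weights and multiplicities are at most $3\Lambda$.*

*Proof.* If $N=1$, then $p_1$ and $n_1$ are both hard cubes and two steps suffice. Otherwise put $K=\sum_j\lambda_j$. For each $j$, at most $N$ splits turn $\mathbf 1$ into $\Gamma_j+E_j$ for some multiset $E_j$, and merges reverse this. By (2),
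$$\begin{aligned}
K\cdot\mathbf 1+H&\ \vdash\ H+\sum_j\lambda_j(\Gamma_j+E_j)\ \vdash\ H+\sum_j\lambda_j(\Delta_j+E_j)\\
&\ =\ \mathbf 1+J+\sum_j\lambda_j(\Gamma_j+E_j)\ \vdash\ (K+1)\cdot\mathbf 1 .
\end{aligned}$$
Set $c=\Lambda$ and $w_i=3\Lambda$, so that $W\ge6\Lambda\ge K+4c$. Each term of $H_i$ is obtained from its own copies of $\bar x_i$ by at most $N$ splits. Theorem 1 now applies. ∎

With binary coefficients, connectivity is no restriction. The proof uses products of pseudo-expectations, an argument that Hakoniemi [10] used for feasible interpolation.

**Lemma 7.** *From an SA refutation of $\mathcal F$, one can compute in polynomial time an SA refutation, with binary coefficients, of a connected component of $\mathcal F$.*

*Proof.* Let $T|_k$ be the part of a cube $T$ on the $k$th component. Let $\mathcal T_k$ be the set of all $T|_k$ with $T$ occurring in (2). Consider the linear system in unknowns $e_k(T)\ge0$, for $T\in\mathcal T_k$, with the equations

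- $e_k(\mathbf 1)=1$;
- $e_k(T)=0$ for every axiom cube $T\in\mathcal T_k$;
- $e_k(T)=e_k(Tz)+e_k(T\bar z)$ whenever all three cubes are in $\mathcal T_k$.

If every system were feasible, applying the linear map $T\mapsto\prod_ke_k(T|_k)$ to (2) would give $0\ge1$. So some system is infeasible.

Linear programming finds a Farkas certificate for that system in polynomial time. After clearing denominators, the certificate expresses a positive multiple of $\mathbf 1$, plus a multiset of cubes, as an integer combination of axiom cubes and expressions $T-Tz-T\bar z$. Move the axiom cubes with negative coefficients and the surplus copies of $\mathbf 1$ into $J$. The result has the form (2). ∎

The converse simulation is known [5–8]. A proof is included to cover unary size.

**Lemma 8.** *SA p-simulates the weighted system, and unary SA p-simulates the multiple system.*

*Proof.* A MaxSAT resolution step consists of fewer than $2N$ splits, which produce $xAB$, $\bar xAB$ and the side cubes, followed by one merge. Summing over a refutation gives
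$$\sum_iw_i(\bar p_i+\bar n_i)+H'+\sum_j\lambda_j(\Delta_j-\Gamma_j)=(W+1)\cdot\mathbf 1+J,$$
where $H'$ lists the hard cubes used and the $\lambda_j$ are multiplicities of steps. Read this as a polynomial identity, and substitute $x_i$ for $p_i,\bar n_i$ and $\bar x_i$ for $\bar p_i,n_i$.

The first sum becomes $W-\sum_iw_i(1-x_i-\bar x_i)$. Each $\Delta_j-\Gamma_j$ becomes a signed monomial times some $1-x_i-\bar x_i$. Each hard cube becomes either some $T_C$ or $x_i\bar x_i=-x_i(1-x_i-\bar x_i)-(x_i^2-x_i)$. Cancelling $W$ leaves an SA refutation. ∎

Combining Lemmas 6, 7 and 8 with the remark after (1) gives the main result.

**Theorem 2.** *Weighted dual-rail MaxSAT resolution is p-equivalent to Sherali–Adams with twin variables. On connected formulas, multiple dual-rail MaxSAT resolution is p-equivalent to unary Sherali–Adams with twin variables.*

### 4.2 A Polynomial Bound on Formulas Hard for Cutting Planes

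Let $G$ be a bipartite graph of constant maximum degree, with $n+1$ pigeons and $n$ holes. The formula $\mathrm{PHP}(G)$ has a variable $x_e$ for each edge. Its clauses are $\bigvee_{e\ni a}x_e$ for each pigeon $a$, and $\neg x_e\lor\neg x_{e'}$ for distinct edges at a common hole.

Choose $G$ so that, for a constant $\varepsilon>0$, every set $S$ of at most $\varepsilon n$ pigeons has at least $|S|$ holes adjacent to exactly one of its members. A random regular bipartite graph of large constant degree, with one hole deleted, has this property. By Ben-Sasson and Wigderson [11], $\mathrm{PHP}(G)$ then requires resolution width $\Omega(n)$.

We compose this formula with selector variables, as in [12,13]. The formula $\mathcal L_n$ has variables $u_{e,r},z_{e,r}$ for each edge $e$ and $r\in[R]$. Its clauses, written as cubes, are:

- (a) $\prod_r\bar u_{e,r}$, for each edge $e$;
- (b) $\prod_{e\ni a}u_{e,r_e}\bar z_{e,r_e}$, for each pigeon $a$ and each choice of indices $r_e$;
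- (c) $u_{e,r}z_{e,r}u_{e',r'}z_{e',r'}$, for distinct edges $e,e'$ at a common hole and all $r,r'$.

Garg, Göös, Kamath and Sokolov [13] prove the following for a sufficiently large constant $\delta$. Let $\Phi$ be a constant-width CNF formula on $v$ variables that requires resolution width $b$, and let $R=v^\delta$. One player holds $(r_e)\in[R]^v$, the other holds $z\in\{0,1\}^{v\times R}$, and they must find a clause of $\Phi$ falsified by $x_e=z_{e,r_e}$. Then every triangle-dag for this problem has size $v^{\Omega(b)}$. As explained there, a cutting planes refutation of length $L$ gives a triangle-dag of size $O(L)$ for finding a falsified clause, under any partition of the variables.

Take this value of $R$ for $\Phi=\mathrm{PHP}(G)$. Then $\mathcal L_n$ has size $n^{O(1)}$.

**Theorem 3.** *The formulas $\mathcal L_n$ have unit-weight dual-rail refutations with $n^{O(1)}$ steps, and require cutting planes refutations of length $2^{\Omega(n)}$.*

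*Proof.* For the lower bound, the first player sets $u_{e,r}=1$ exactly when $r=r_e$. A falsified clause of $\mathcal L_n$ then has type (b) or (c), and identifies a falsified clause of $\mathrm{PHP}(G)$. The cited results give the bound.

For the upper bound, pass to a component of $G$ with $K$ holes and more than $K$ pigeons. Its formula is connected and has at least $2RK\ge K+4$ variables.

For an edge $e$, let $D_e$ be the decision tree that queries $u_{e,1},u_{e,2},\dots$ until it finds a true $u_{e,r}$, if there is one, and then queries $z_{e,r}$. Say that $e$ is *true* at a leaf if this last answer is $z_{e,r}=1$. Let $Y_e$ be the sum of these leaves. For a vertex $v$, let $D_v$ run all the trees $D_e$ with $e\ni v$ in turn. It has $(2R+1)^{O(1)}$ leaves. Those at which $e$ is true can be obtained from $Y_e$ by splits, and merged back into $Y_e$.

For a hole $h$, let $H^h$ contain $k-1$ copies of each leaf of $D_h$ with $k\ge2$ true edges, labelled by a cube of type (c). Splitting $\mathbf 1$ supplies one more copy of every leaf, so
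$$\mathbf 1+H^h\vdash\sum_{e\ni h}Y_e .$$
For a pigeon $a$, let $H^a$ be the sum of the leaves of $D_a$ with no true edge. Each contains a cube of type (a) or (b), which is its label. Splitting the $Y_e$ supplies all other leaves, so
$$\sum_{e\ni a}Y_e+H^a\vdash\mathbf 1 .$$
With $H=\sum_hH^h+\sum_aH^a$, we obtain $K\cdot\mathbf 1+H\vdash(K+1)\cdot\mathbf 1$.

Labels of type (c) contain no negated variable, and each edge belongs to one pigeon. Hence every $H_i$ consists of distinct leaves of a single tree $D_a$. Theorem 1 applies with $c=1$ and unit weights. ∎

## 5 A Hierarchy of Weights

This section shows that the weights in Theorem 2 are necessary. Fix $q\ge2$ and $m\ge1$. There are $M=4qm$ pigeons and $M-1$ holes, and the pigeons are divided into $4m$ *groups* of $q$ consecutive pigeons.

Each pigeon points to a hole, and each hole points to a pigeon. The variable $f_{a,h}$, for $1\le h\le M-2$, says that the pointer of pigeon $a$ exceeds $h$. The variable $g_{h,a}$, for $1\le a\le M-1$, says that the pointer of hole $h$ exceeds $a$. We use the constants $f_{a,0}=g_{h,0}=1$ and $f_{a,M-1}=g_{h,M}=0$. True constants are deleted from cubes, and cubes with a false constant are omitted. Each group $j$ has one further variable $y_j$.

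For each hole $h$, each pigeon $a$ with group $j$, and each $\eta\in\{y_j,\bar y_j\}$, the formula $\mathcal G_{q,m}$ has the clauses with cubes
$$\text{(i) }\ \bar g_{h,a-1}g_{h,a},\qquad
\text{(ii) }\ \eta f_{a,h-1}\bar f_{a,h}g_{h,a},\qquad
\text{(iii) }\ \eta f_{a,h-1}\bar f_{a,h}\bar g_{h,a-1}.$$
They say that the hole chosen by a pigeon points back to it, whatever the value of $y_j$. This is a connected 4-CNF formula with $N=\Theta(q^2m^2)$ variables and $O(N)$ clauses. In the dual-rail encoding, setting both rails of $y_j$ to 0 releases $q$ pigeons at once.

### 5.1 A Polynomial Bound with Weight $q$

**Lemma 9.** *With weight $q$ on each $y_j$ and weight 1 elsewhere, $\mathcal G_{q,m}$ has a refutation with $N^{O(1)}$ steps of multiplicity one.*

*Proof.* Put $Y_{h,a}=g_{h,a-1}\bar g_{h,a}$, and let $H^h$ be the sum of the cubes (i) for hole $h$. Split $\mathbf 1$ into $Y_{h,1}+g_{h,1}$. For $a=2,\dots,M-1$, split $g_{h,a-1}$ into $Y_{h,a}+g_{h,a-1}g_{h,a}$, and merge the second cube with (i) to get $g_{h,a}$. Since $g_{h,M-1}=Y_{h,M}$, this shows $\mathbf 1+H^h\vdash\sum_aY_{h,a}$.

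For a pigeon $a$ in group $j$, let the tree $D_a$ query $f_{a,1},f_{a,2},\dots$ to find the least $h$ with $f_{a,h}=0$. It then queries $g_{h,a}$ and, if this is false, $g_{h,a-1}$. Queries to constants are skipped. If $Y_{h,a}$ holds, the tree stops. Otherwise it queries $y_j$ and stops at an axiom cube, labelled (ii) if $g_{h,a}=1$ and (iii) if not. Let $H^a$ be the sum of these axiom leaves. For each $h$ there is exactly one other leaf, and it contains $Y_{h,a}$. Hence $\sum_hY_{h,a}+H^a\vdash\mathbf 1$.

With $H=\sum_hH^h+\sum_aH^a$, we get $(M-1)\cdot\mathbf 1+H\vdash M\cdot\mathbf 1$. It remains to check the weights.

- Labels containing $\bar f_{a,h}$ occur only at leaves of $D_a$, so weight 1 suffices.
- Labels containing $\bar y_j$ occur at leaves of $q$ trees, so weight $q$ suffices.
- Labels containing $\bar g_{h,a-1}$ occur at the cube $\bar g_{h,a-1}g_{h,a}$, if $a<M$, and at two sibling leaves of $D_a$ that contain $\bar g_{h,a-1}\bar g_{h,a}$. Splits produce all of these from one copy of $\bar g_{h,a-1}$.

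Apply Theorem 1 with $c=1$ and $K=M-1\le N-4$. Then expand each step into at most $q$ steps of multiplicity one. ∎

### 5.2 An Exponential Bound below Weight $q$

The proof combines two classical tools: a random restriction that removes wide clauses [14], and symmetrization to a polynomial in one variable [15]. Put $d=m/(32q)$ and assume $d\ge1$.

Consider a $w$-refutation. Let $J$ be its final multiset, with $W+1$ copies of $\mathbf 1$ and all hard cubes removed. At any assignment where all hard cubes vanish, we have $\bar p_i+\bar n_i=1+\sigma_i$, and therefore
$$\sum_iw_i\sigma_i-1=J. \tag{4}$$

Call the first $qm$ pigeons and holes *low*, the last $qm$ *high*, and the others *middle*. There are $2m$ middle groups and $2qm-1$ middle holes. A random *restriction* is drawn as follows.

1. Choose uniformly $m$ middle groups and $qm-1$ middle holes, and call them *free*.
2. Each of the $qm$ middle pigeons outside the free groups tosses a fair coin, and is matched to an unused low or high hole accordingly.
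3. Each of the $qm$ non-free middle holes is matched in the same way to a low or high pigeon.
4. The remaining $qm$ low or high pigeons are matched arbitrarily to the remaining $qm$ low or high holes.
5. Each non-free group tosses a fair coin for the value of $y_j$.

A *placement* extends the restriction. It selects a nonempty set $S$ of free groups, called *idle*, and matches the pigeons of the other free groups injectively to free holes. This leaves $q|S|-1$ holes empty.

A placement defines an assignment to the rails. Matched pigeons and holes point to each other. Idle pigeons point to the first middle hole, and empty holes point to the first middle pigeon. Free groups that are not idle have $y_j=0$. For $j\in S$, both rails of $y_j$ are 0, and every other variable $x$ has rails $(p,n)=(x,1-x)$. All hard cubes vanish, so (4) becomes
$$\sum_{j\in S}w_{y_j}-1=J. \tag{5}$$

For a middle pigeon $a$ in group $j$ and a middle hole $h$, say that group $j$ *owns* $y_j$ and $f_{a,h}$, and that hole $h$ *owns* $g_{h,a}$. Free pigeons and holes always point into the middle range. So, once the restriction is fixed, only variables with a free owner depend on the placement. A cube *touches* a group or hole if it mentions a rail of a variable with that owner.

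**Lemma 10.** *Suppose that $J$ has fewer than $(4/3)^d$ distinct cubes. Then, for some restriction, every cube of $J$ that touches more than $d$ groups or more than $d$ holes vanishes on all placements.*

*Proof.* Suppose a cube touches $r$ groups, and choose one witnessing literal for each. Condition on step 1. Each chosen literal with a non-free owner is determined by its own coin, so these literals are false independently with probability $1/2$.

Let $I_j$ indicate that group $j$ is free. Any $k$ given middle groups are all free with probability at most $2^{-k}$. Hence the probability that the restriction falsifies none of the chosen literals is at most
$$\mathbb E\prod_j\frac{1+I_j}{2}\le2^{-r}\sum_{k=0}^r\binom rk2^{-k}=(3/4)^r,$$
where the product ranges over the touched groups. The same argument applies to holes, since fewer than half of the middle holes are free. A union bound completes the proof. ∎

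**Lemma 11.** *If $w_{y_j}\le q-1$ for all $j$, then $J$ has at least $(4/3)^d$ distinct cubes.*

*Proof.* Suppose not, and fix the restriction given by Lemma 10. A cube of $J$ that does not vanish on all placements can be evaluated by the following queries. For each free group it touches, ask whether the group is idle and, if not, where all its pigeons sit. For each free hole it touches, ask whether the hole is empty and, if not, which group uses it and where all the pigeons of that group sit.

Thus, on placements, $J$ is a nonnegative combination of indicators of events of the following form, with $i+k\le2d$ and $t\le d$:

> $i$ given free groups are idle, the pigeons of $k$ other given free groups sit in given distinct free holes, and $t$ other given free holes are empty.

Write $(s)_i=s(s-1)\cdots(s-i+1)$. For a uniform placement with $|S|=s\in\{1,\dots,m\}$, such an event has probability
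$$\pi(s)=\frac{(s)_i\,(m-s)_k}{(m)_{i+k}}\cdot\frac1{(qm-1)_{qk}}\cdot\frac{(qs-1)_t}{(qm-1-qk)_t}.$$
This is a polynomial in $s$ of degree at most $3d<m$. Let $\omega\le q-1$ be the average of $w_{y_j}$ over the free groups. Averaging (5) gives
$$\omega s-1=\sum_e\alpha_e\pi_e(s),\qquad\alpha_e\ge0, \tag{6}$$
where $e$ ranges over the events. This holds at $m$ values of $s$, so it is an identity of polynomials.

If $i>0$, then $\pi(0)=0$. If $i=0$, then $\pi(0)$ has sign $(-1)^t$ and
$$\pi(s)=|\pi(0)|\binom{qs-1}{t}\frac{(m-s)_k}{(m)_k}.$$
Let $\gamma_t$ be the sum of $\alpha_e|\pi_e(0)|$ over the events with $i=0$ and $t$ empty holes. Setting $s=0$ in (6) gives
$$\sum_{t\text{ odd}}\gamma_t\ge1. \tag{7}$$
On the other hand, all terms of (6) are nonnegative for $s\in\{1,\dots,m\}$. For these $s$,
$$(q-1)s-1\ \ge\ \gamma_t\binom{qs-1}{t}\min_{k\le2d}\frac{(m-s)_k}{(m)_k}. \tag{8}$$

For $t=1$, take $s=1$. The last ratio is $1-k/m\ge1-1/(16q)$, so
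$$\gamma_1\le\frac{q-2}{(q-1)\bigl(1-\frac1{16q}\bigr)}\le\frac{1-\frac1q}{1-\frac1{16q}}\le1-\frac1{2q}.$$

For $3\le t\le d$, take $s=8t\le m/8$. Since $2k/m\le1/16$,
$$\frac{(m-s)_k}{(m)_k}=\prod_{r=0}^{s-1}\Bigl(1-\frac{k}{m-r}\Bigr)\ge\Bigl(\frac{15}{16}\Bigr)^{8t}\ge2^{-t}.$$
Also,
$$\binom{qs-1}{t}=\frac{qs-1}{t}\binom{8qt-2}{t-1}\ge\frac{qs-1}{t}\,(8q)^{t-1}.$$
So (8) gives $\gamma_t\le2t(4q)^{1-t}$. Put $\theta=1/(16q^2)$. Using $2r+1\le3^r$,
$$\sum_{r\ge1}\gamma_{2r+1}\le2\sum_{r\ge1}(3\theta)^r<8\theta=\frac1{2q^2}.$$
Together with the bound on $\gamma_1$, this contradicts (7). ∎

The encoding has $2N$ distinct soft cubes, and a step of any multiplicity creates at most $2N$ distinct cubes. After $L$ steps, $J$ therefore has at most $2N(L+1)$ distinct cubes. Lemmas 9 and 11 now give the hierarchy. Its lower bound is trivial when $d<1$.

**Theorem 4.** *For all $q\ge2$ and $m\ge1$, the 4-CNF formula $\mathcal G_{q,m}$, on $N=\Theta(q^2m^2)$ variables, has a dual-rail refutation with weights at most $q$ and $N^{O(1)}$ steps of multiplicity one. Every refutation with weights at most $q-1$ has at least*
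$$\frac{(4/3)^{m/(32q)}}{2N}-1$$
*steps, whatever their multiplicities.*

For fixed $q$, the lower bound is $2^{\Omega(\sqrt N)}$. The case $q=2$ separates the unit-weight system from the multiple system, and hence from unary SA. Taking $m=q^2$ shows that a polynomial simulation of unary SA can require weights of order $N^{1/6}$.

## 6 Conclusions & Research Directions

The short dual-rail proofs of PHP are an instance of a general simulation. With weights, dual-rail MaxSAT resolution has exactly the strength of Sherali–Adams. With unit weights it is strictly weaker, but it can still be exponentially stronger than cutting planes. Each increase of the largest permitted weight gives a stronger system.

Several questions remain. One is whether the unary equivalence extends to disconnected formulas, since Lemma 7 may enlarge the coefficients. Another is to characterize the unit-weight system, for which Theorem 1 gives a sufficient condition. Finally, the results concern MaxSAT resolution only, and it would be useful to have a comparable description of the core-guided algorithms analyzed in [1].
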